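# Learning linear structural equation models without moments: a barrier for the empirical covariance and a reduction to Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghoshal and Honorio learn a linear structural equation model (SEM) on $p$ variables from its empirical covariance matrix. For noise with bounded $4m$-th moment and failure probability $\delta$, their sample size grows as $(p^2/\delta)^{1/m}$. We study how far this dependence on the noise can be reduced.

For estimators that see only the empirical covariance matrix, we show that the optimal rate is $(p/\delta)^{1/(2m-1)}$, up to logarithms. With only a variance bound, no sample size suffices, even for i.i.d. noise.

General estimators need no moments at all, provided the noise variables are rescaled copies of one distribution. Both the scales and the distribution may be unknown. Under the identifiability condition of Ghoshal and Honorio with a fixed margin, we find a causal order of any DAG in polynomial time from $O(p\log p)$ samples. Without any identifiability condition, we give a polynomial-time algorithm that returns either a causal order or, approximately and up to a scalar, the covariance that the model would have under Gaussian noise. Consequently, on any scale-invariant class with bounded parameters, whatever can be learned about the DAG under Gaussian noise can be learned under every noise distribution, at polynomial cost.

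## 1 Introduction

**Motivation.** A linear SEM can be identified by comparing conditional variances. Ghoshal and Honorio [9] turned this into an efficient algorithm that repeatedly removes the vertex with the smallest diagonal entry of the precision matrix. Their identifiability condition involves only edge weights and noise scales, so it makes sense for any noise distribution. Their guarantees, however, deteriorate as the tails grow and stop at four moments. For Cauchy noise the precision matrix does not exist. We ask how much of this loss comes from the analysis, how much from the use of the covariance matrix, and how much from the problem itself.

**Our Contribution.** We first prove a lower bound for every estimator that depends only on the empirical covariance matrix, including the algorithm of [9] with any tuning. The exponent $2/m$ of $p$ can be lowered to $1/(2m-1)$ and no further (Theorem 1 and Proposition 1).

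We then consider noise $N_i=\sigma_i\xi_i$, where the scales $\sigma_i$ are unknown and the $\xi_i$ are i.i.d. from an arbitrary unknown distribution. Suppose the condition of [9] holds with relative margin $\gamma$. We find a causal order in polynomial time from $O((p\gamma^{-3}+\gamma^{-4})\log(p/\delta))$ samples (Theorem 2). The constant is the same for all atomless distributions, and atoms cost little. We also recover the edge weights (Theorem 3). For fixed degree and model parameters, $O(\log p)$ samples suffice for both tasks. Unlike [9], we require the noise variables to share a shape. This requirement cannot simply be dropped (Proposition 2).

Our most general result is not tied to any identifiability condition. One polynomial-time algorithm either finds a causal order outright or reduces the problem to the Gaussian case (Theorem 4 and Corollary 1). Gaussian guarantees based on unequal variances, known variances or strong faithfulness therefore transfer to all noise distributions. Neither of the two outcomes can be guaranteed alone (Proposition 3).

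**Our Techniques.** We split the data into batches. Within a batch, the vectors of noise values at different vertices are nearly orthogonal, whatever their distribution. Their lengths need not concentrate. A batch therefore behaves like an SEM whose noise variances have been multiplied by i.i.d. random factors.

A diagonal entry of the batch precision matrix is approximately linear in the reciprocals of these factors. By Jensen's inequality, their fluctuations can only help a concave comparison of the diagonal entries. This gives Theorem 2.

For Theorem 4 we distinguish two cases. If the factors concentrate, a typical batch reveals the Gaussian covariance. If they do not, the batches act as different experimental environments, and only terminal vertices have stable regressions across them.

## 2 Related Work

We begin with identifiability. Linear SEMs are identifiable under non-Gaussian noise [22], equal variances [16], or variances known up to a factor [12]. The bottom-up condition of [9] allows unknown and unequal variances. Top-down counterparts appear in [4, 15].

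The sample complexity under Gaussian noise has since been sharpened in [6, 7, 23]. With four moments, polynomial dependence on $p$ can be avoided by substituting a robust covariance estimator [2]. Theorem 1 shows that some departure from the empirical covariance is necessary. Substitution does not solve the moment-free problem, where the target matrix cannot be estimated uniformly, even up to a scalar (Proposition 3).

Work on infinite variance makes other assumptions on the noise. The methods of [10, 20] use regularly varying tails. The heavy-tailed independent component analysis of [1] requires a moment of order greater than one and separation from the Gaussian. Closest to our setting, Shah, Birmpa and Morrison [21] treat i.i.d. noise with a known density and prove population guarantees for a likelihood-based ordering. They show that the bottom-up version of their statistic fails for Cauchy and exponential noise. Our bottom-up statistics work for these distributions, need no knowledge of the distribution, and have uniform finite-sample guarantees. We know of no earlier reduction from arbitrary noise to Gaussian noise for this problem.

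Several ingredients are borrowed. Chen and Bickel [3] observed that whitening by the empirical covariance can remain useful without moments. Regression invariance across environments is used for causal discovery in [8, 17], and changing variances are used for source separation in [18]. Our pooling statistic is a form of Chow's test [5]. Selecting a batch close to most others follows [11, 14], and our test of a candidate parent set follows [13].

## 3 Preliminaries

Let $\mathsf G$ be a DAG on $[p]$, with $p\ge2$, in which every vertex has at most $d$ neighbors, $1\le d\le p-1$. The parents and children of $i$ are $\pi(i)$ and $\phi(i)$. A set $S$ is *ancestral* if it contains the parents of its members. A member of $S$ is *terminal in $S$* if it has no child in $S$. A *causal order* lists parents before children. Throughout, $\delta\in(0,1/2]$ and $C_0$ is a sufficiently large absolute constant.

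**Definition 1 (Common-shape SEM).** A common-shape SEM is given by
$$X=BX+N,\qquad N_i=\sigma_i\xi_i,$$
where $B_{ij}\neq0$ exactly when $j\in\pi(i)$, each $\sigma_i$ is positive, and $\xi_1,\dots,\xi_p$ are i.i.d. from a distribution $\mu$ whose largest atom has mass $a<1$.

Put $A=(I-B)^{-1}\mathrm{Diag}(\sigma)$, $\Sigma=AA^\top$ and $\Omega=\Sigma^{-1}$. Thus $\Sigma$ is the covariance that $X$ would have under standard Gaussian $\mu$. Define
$$c_{lj}=(A^{-1})_{lj}=\frac{(I-B)_{lj}}{\sigma_l},\qquad \tau=\max_{i,j}\sigma_i^2\Omega_{jj},\qquad b=\min\Big(1,\min_{B_{ij}\ne0}|B_{ij}|\Big).$$
Note that $\Omega_{jj}=\sum_l c_{lj}^2$.

The difference of two independent samples follows the same SEM with symmetric noise. A *batch* consists of $g$ such differences, so $2K$ batches use $n=4Kg$ samples. Within a batch, let $\mathbf x_j,\boldsymbol\xi_j\in\mathbb R^g$ collect the values of variable $j$ and of its unscaled noise. Write
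$$V_j=\|\boldsymbol\xi_j\|^2,\qquad \mathbf u_j=\boldsymbol\xi_j/\sqrt{V_j},\qquad \Gamma_{ij}=\langle\mathbf x_i,\mathbf x_j\rangle .$$
For $P\subseteq[p]\setminus\{j\}$, let $R_j(P)$ be the squared distance from $\mathbf x_j$ to $\operatorname{span}\{\mathbf x_r:r\in P\}$. A superscript $t$ indicates the batch.

**Convention on atoms.** All statements about batches are conditional on the event that no $\boldsymbol\xi_j^t$ is the zero vector. This event is almost sure when $a=0$. In general it fails with probability at most $2Kp\,a^g$. Atoms therefore add only the requirement $g\ge\log(2Kp/\delta)/\log(1/a)$ and an extra $\delta$ in the failure probability. After conditioning, the vectors $\boldsymbol\xi_j^t$ remain i.i.d. and invariant under signed permutations of their coordinates. We use no other property of them.

## 4 Learning SEMs from the empirical covariance matrix

Let $\Sigma^n=n^{-1}\sum_{t=1}^nX^{(t)}X^{(t)\top}$. For even $p$, let $\mathcal H_p$ consist of the SEMs with all $\sigma_i=1$ and a single edge of weight $3/5$, in either direction, within each pair $\{2i-1,2i\}$. These models are homoscedastic, have degree one, and have bounded condition number.

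**Theorem 1 (Lower bound).** There are an absolute constant $c>0$ and constants $\kappa_m$ such that the following holds. For all integers $m,n\ge1$ and even $p$, there is a symmetric $\mu$ with a density and $\mathbb E\xi^{4m}\le\kappa_m(\mathbb E\xi^2)^{2m}$ for which every estimator $\widehat{\mathsf G}(\Sigma^n)$ satisfies
$$\max_{\mathcal H_p}\Pr[\widehat{\mathsf G}\neq\mathsf G]\ge c\min\{1,\;p\,n^{1-2m}\}.$$
The estimator may be randomized and may know $\mu$. If the moment bound is replaced by $1\le\mathbb E\xi^2\le2$, the lower bound is $c$ for every $n$.

Error probability $\delta<c$ thus requires $n\ge(cp/\delta)^{1/(2m-1)}$. A standard truncation argument shows that this exponent is exact.

**Proposition 1.** Let $X$ follow a linear SEM with independent centered noise satisfying $\mathbb EN_i^{4m}\le\kappa(\mathbb EN_i^2)^{2m}$. The noise need not have a common shape. Put $\ell=\log(2pn/\delta)$. With probability at least $1-\delta$,
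$$|\Sigma^n-\operatorname{Cov}X|_\infty\le C_{m,\kappa}\max_i\operatorname{Var}X_i\left(\sqrt{\frac{\ell}{n}}+\ell^2\Big(\frac{p}{\delta n^{2m-1}}\Big)^{1/(2m)}\right).$$

Any fixed entrywise accuracy is therefore reached with $\widetilde O((p/\delta)^{1/(2m-1)})$ samples. This suffices on $\mathcal H_p$, where each edge points toward the larger variance. It also improves the general bound of [9], whose Theorem 2 depends on the data only through this entrywise error.

## 5 Learning SEMs with an unknown noise distribution

### 5.1 Identifiability

**Assumption 1 (Identifiability with margin $\gamma\in(0,1]$).** For every ancestral $S$, every terminal $i\in S$ and every non-terminal $j\in S$, the numbers
$$u=\frac{\sigma_i^2}{\sigma_j^2},\qquad v=\sum_{l\in\phi(j)\cap S}\frac{\sigma_i^2B_{lj}^2}{\sigma_l^2}$$
satisfy $u\ge\gamma$, $v\ge\gamma$ and $u+v\ge1+\gamma$.

The condition of [9] is $u+v>1$. Since $u$ and $v$ are always positive, that condition holds exactly when Assumption 1 holds for some $\gamma$. For equal scales one may take $\gamma=b^2$.

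Without a common shape or a higher moment bound, even equal variances give no uniform guarantee.

**Proposition 2.** For every $n$ there are two SEMs on two vertices, with opposite edges of weight $3/5$ and all noise variances equal to $25/16$, whose $n$-sample distributions are within total variation distance $1/100$.

The next two lemmas describe a single batch. Neither bound depends on $\mu$.

**Lemma 1.** Conditionally on $V=(V_1,\dots,V_p)$, the following hold.

1. If $\Pi$ is an orthogonal projection of rank at most $k$ determined by $(\boldsymbol\xi_l)_{l\ne i}$, then $\mathbb E\|\Pi\mathbf u_i\|^2\le k/g$.
2. If $\sum_lw_l^2=1$ and $w$ is determined by $V$, then $\mathbb E(\|\sum_lw_l\mathbf u_l\|^2-1)^2\le2/g$.
3. If $U_J$ has columns $(\mathbf u_l)_{l\in J}$, then $\mathbb E\|U_J^\top U_J-I\|_F^2\le|J|^2/g$.

For $J\subseteq\phi(j)$, define
$$H_{j,J}=\Big(\sum_{l\in J\cup\{j\}}c_{lj}^2/V_l\Big)^{-1},\qquad M_{j,J}=\Big(\pi(j)\cup J\cup\bigcup_{l\in J}\pi(l)\Big)\setminus\{j\}.$$
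Note that $|M_{j,J}|\le d+d(d-1)=d^2$.

**Lemma 2.**

1. If $P\supseteq\pi(i)$ contains neither $i$ nor a descendant of $i$, then $R_i(P)=(1-\zeta)\sigma_i^2V_i$, where $0\le\zeta\le1$ and $\mathbb E\zeta\le|P|/g$.
2. For each $J\subseteq\phi(j)$ there is a variable $\zeta'_{j,J}\ge0$ with mean at most $\sqrt{2/g}$ such that $R_j(P)\le(1+\zeta'_{j,J})H_{j,J}$ for every $P\supseteq M_{j,J}$.

We compare residuals through
$$h(x,y)=\frac{x-y}{x+y},\qquad h(0,0)=0.$$
This function is antisymmetric, bounded by one, and nondecreasing in $x$. For $y>0$ it is concave in $x$. The following inequality converts the margin in Assumption 1 into a gap that holds for every distribution.

**Lemma 3.** Let $W_0,W_1,\dots,W_r$ be i.i.d. and positive. Let $v_2,\dots,v_r\ge0$ have sum $v$. If $u,v\ge\gamma$ and $u+v\ge1+\gamma$ for some $\gamma\in(0,1]$, then
$$\mathbb E\,h\Big(uW_1+\sum_{l\ge2}v_lW_l,\;W_0\Big)\ge\frac{\gamma}{60}.$$

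**Algorithm 1 (Terminal vertices by batch comparison).** The input is $2K$ batches and an integer $k$. Start with $S=[p]$, and repeat the following while $|S|>1$.

1. For $j\in S$, let $\mathcal P_j$ be the family of subsets of $S\setminus\{j\}$ of size $\min(k,|S|-1)$.
2. Compute
$$\mathrm{score}(j)=\min_{P\in\mathcal P_j}\ \min_{i\in S\setminus\{j\}}\ \max_{P'\in\mathcal P_i}\ \frac1K\sum_{t=1}^Kh\big(R_j^t(P),R_i^{K+t}(P')\big).$$
3. Remove a vertex of largest score from $S$.

Return the remaining vertex, followed by the removed vertices in reverse order.

For $k=p-1$, each $\mathcal P_j$ has one member, so there is no subset search.

### 5.2 Statistical guarantees for estimation

**Theorem 2 (Causal order).** Consider a common-shape SEM satisfying Assumption 1, and let $\min(d^2,p-1)\le k\le p-1$. If
$$g\ge C_0\Big(\frac k\gamma+\frac1{\gamma^2}\Big),\qquad K\ge\frac{C_0}{\gamma^2}\log\frac{p\binom{p-1}{k}}{\delta},$$
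then Algorithm 1 returns a causal order with probability at least $1-\delta$.

Given a causal order, we estimate the weights from $K$ fresh batches. Let $P$ be a set of predecessors of $i$, and let $r\in P$. Define $\widehat\beta_{ir}(P)$ as the median, across batches, of the least-squares coefficient of $\mathbf x_r$ when $\mathbf x_i$ is regressed on $(\mathbf x_s)_{s\in P}$. Batches in which this coefficient is not unique are ignored, and an empty median is zero.

We choose $P$ by one of two rules.

- *Full rule.* Take all predecessors of $i$.
- *Sparse rule.* Take any set $P$ of at most $d$ predecessors such that $|\widehat\beta_{ir}(P\cup P')|\le\varepsilon$ for every set $P'$ of at most $d$ predecessors and every $r\in P'\setminus P$.

Set $\widehat B_{ir}=\widehat\beta_{ir}(P)$ for $r\in P$, and $\widehat B_{ir}=0$ otherwise.

**Theorem 3 (Edge weights).** Let a causal order of a common-shape SEM be given, and let $0<\varepsilon<b/2$. Suppose that either

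1. the full rule is used, $g\ge C_0(dp+\tau/\varepsilon^2)$ and $K\ge C_0d^2\log(p/\delta)$; or
2. the sparse rule is used, $g\ge C_0(d^2+\tau/\varepsilon^2)$ and $K\ge C_0d^3\log(p/\delta)$.

Then, with probability at least $1-\delta$, we have $|\widehat B-B|_\infty\le\varepsilon$, and the entries with $|\widehat B_{ir}|>\varepsilon$ are exactly the edges of $\mathsf G$.

**Remark 1.** With $k=\min(d^2,p-1)$ and the sparse rule, the total sample size for atomless noise is
$$O\Big(\Big(\frac{d^4}{\gamma^4}+d^5+\frac{d^3\tau}{\varepsilon^2}\Big)\log\frac p\delta\Big).$$
On the models of Theorem 1, this is $O(\log(p/\delta))$.

## 6 Learning SEMs with arbitrary error scales

We now drop Assumption 1. For positive definite matrices, let $\Delta(\Gamma,\Gamma')$ be the least $s\ge0$ with $e^{-s}\Gamma\preceq\Gamma'\preceq e^s\Gamma$. This is a metric and is invariant under congruence. Set $\Delta=\infty$ if either argument is singular.

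For $j\in S$, define
$$r_{j,S}(\Gamma)=\min\{w^\top\Gamma w: w_j=1,\ \operatorname{supp}w\subseteq S\},$$
$$Q^t_{j,S}=1-\frac{r_{j,S}(\Gamma^t)+r_{j,S}(\Gamma^{K+t})}{r_{j,S}(\Gamma^t+\Gamma^{K+t})}.$$
Set $Q^t_{j,S}=0$ if the denominator vanishes. Then $Q^t_{j,S}\in[0,1]$. It measures the relative gain from fitting two batches separately.

**Algorithm 2 (Covariance or order).** The input is $2K$ batches and numbers $\varepsilon,\theta\in(0,1]$. Put
$$\varepsilon_0=\frac{\varepsilon}{15},\qquad q_0=\frac{\theta\varepsilon_0^2}{512},\qquad \lambda=\frac{q_0}{16000\,p}.$$

1. If some $t\le K$ satisfies $\Delta(\Gamma^t,\Gamma^s)\le4\varepsilon_0$ for at least $3K/4$ indices $s\le K$, return the matrix $\widehat\Sigma=\Gamma^t$.
2. Otherwise start with $S=[p]$. Repeatedly remove the smallest $j\in S$ with $K^{-1}\sum_tQ^t_{j,S}<2\lambda$, declaring failure if there is none. Return the reverse of the removal order.

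**Theorem 4 (Dichotomy).** Consider any common-shape SEM, and let $\theta\le b^2/\tau$. Suppose
$$g\ge\frac{C_0p^2}{\theta^2\varepsilon^4},\qquad K\ge\frac{C_0p}{\theta\varepsilon^2}\log\frac p\delta.$$
With probability at least $1-\delta$, Algorithm 2 returns either a causal order or a matrix $\widehat\Sigma$ with $\Delta(\widehat\Sigma,\bar v\Sigma)\le\varepsilon$. The scalar $\bar v>0$ depends only on $\mu$ and $g$.

**Corollary 1 (Reduction to Gaussian noise).** Let $\mathcal M$ be a set of pairs $(B,\sigma)$ on $p$ vertices with $b\ge b_0$ and $\tau\le\tau_0$, closed under multiplying $\sigma$ by a positive scalar. Let $f$ be any function of the DAG, such as the DAG itself or its Markov equivalence class. Suppose that an algorithm $\mathcal A$ finds $f(\mathsf G)$ throughout $\mathcal M$ with probability at least $0.9$, from $n_0$ samples with Gaussian noise.

Then one algorithm finds $f(\mathsf G)$ throughout $\mathcal M$ with probability at least $0.8$, for every $\mu$ with $a\le a_0<1$. Its sample size and running time are polynomial in $n_0$, $p$, $\tau_0/b_0$ and $1/(1-a_0)$, apart from one call to $\mathcal A$ or one evaluation of $f$.

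Both outcomes in Theorem 4 are needed.

**Proposition 3.** Fix any $n$ and $\varepsilon>0$. Among atomless common-shape SEMs with $p=2$:

1. no estimator returns a causal order with probability at least $2/3$ in every model;
2. no estimator returns a matrix within $\Delta$-distance $\varepsilon$ of a positive multiple of $\Sigma$ with probability at least $2/3$ in every model.

In both cases, the hard models have $b$ and $\tau$ independent of $n$.

## 7 Computational complexity

We count arithmetic operations. For atomless noise and $g\ge p$, every batch Gram matrix is almost surely invertible, and $R_j(S\setminus\{j\})=1/((\Gamma_{S,S})^{-1})_{jj}$. Removing a vertex costs one Schur complement update per batch, as in [9]. Algorithm 1 with $k=p-1$ therefore takes $O(np^2)$ operations. So does the full rule, using one Cholesky factorization per batch. Algorithm 2 takes $O(np^2+K^2p^3)$ operations. If there are atoms, Gram–Schmidt orthogonalization handles singular batches in polynomial time.

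The versions that use $O(\log p)$ samples take $n\,p^{O(d^2)}$ operations, which is polynomial only for fixed $d$. We do not know whether logarithmic sample size and time polynomial in both $p$ and $d$ can be achieved together for every $\mu$. We do not claim that the exponents in Theorems 2–4 are optimal.

## Appendix A: Detailed Proofs

Several proofs use the identity
$$\Sigma_0:=A_0\begin{pmatrix}25/16&0\\0&1\end{pmatrix}A_0^\top=\frac{25}{16}\begin{pmatrix}1&3/5\\3/5&1\end{pmatrix},\qquad A_0=\begin{pmatrix}1&0\\3/5&1\end{pmatrix}.\tag{1}$$
The matrix $\Sigma_0$ is unchanged when the two coordinates are swapped.

**Proof of Theorem 1.** Put $\rho=\min\{n^{-2m},1/(np)\}$. Let $\xi$ be a standard Gaussian plus an independent *spike*, which equals $\pm\frac34\sqrt n$ with probability $\rho/2$ each and is zero otherwise. Then $1\le\mathbb E\xi^2\le2$ and
$$\mathbb E\xi^{4m}\le2^{4m-1}\big((4m-1)!!+1\big)=:\kappa_m.$$

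Orient the pairs independently and uniformly. Let $E_i$ be the event that the whole data set contains exactly one spike, located at the parent in pair $i$. These events are disjoint and independent of the orientations. Since $\rho\le1/(np)$,
$$\sum_i\Pr[E_i]=\frac{np\rho}{2}(1-\rho)^{np-1}\ge\frac{np\rho}{2e}.\tag{2}$$

Condition on $E_i$, and reveal $i$ and all other orientations to the estimator. The columns outside pair $i$ are now independent of that pair, and their joint law is invariant under orthogonal maps of $\mathbb R^n$. Two $n\times2$ matrices with the same Gram matrix differ by such a map. Hence, given the Gram matrix of pair $i$, the law of $\Sigma^n$ does not depend on that pair's orientation.

Let $W_n$ be the Gram matrix of the pair with the parent listed first, and let $W_n'$ be its coordinate swap. The conditional error probability is at least $(1-\mathrm{TV}(W_n,W_n'))/2$. It remains to show that
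$$\sup_n\mathrm{TV}(W_n,W'_n)<1.\tag{3}$$

For each fixed $n$, the pair's data have a positive density on $\mathbb R^{2n}$ under both orientations. The distance is therefore less than one.

For the limit, let $Z_t$ be independent standard Gaussian vectors in $\mathbb R^2$. By symmetry, we may take the spike to be positive and in the first sample. Then $A_0^{-1}(W_n-n\Sigma_0)A_0^{-\top}/\sqrt n$ has the law of
$$\frac{\sum_{t=2}^nZ_tZ_t^\top-nI}{\sqrt n}+\frac34\big(Z_1e_1^\top+e_1Z_1^\top\big)+\frac{Z_1Z_1^\top}{\sqrt n}.$$

We use the multivariate form of Prokhorov's local limit theorem [19]. It states that the central limit theorem for i.i.d. vectors with finite nonsingular covariance holds in total variation if some partial sum has a density. The Wishart matrix $Z_2Z_2^\top+Z_3Z_3^\top$ has a density on the symmetric $2\times2$ matrices. So the first term converges in total variation to a nondegenerate Gaussian.

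The remaining terms are independent of the first and converge almost surely to a Gaussian matrix. Translation of a density is continuous in $L^1$. Therefore $(W_n-n\Sigma_0)/\sqrt n$ converges in total variation to a nondegenerate Gaussian. By the symmetry in (1), so does $(W'_n-n\Sigma_0)/\sqrt n$. Two nondegenerate Gaussians have distance less than one, which proves (3).

Together, (2) and (3) give error probability at least $c\,np\rho=c\min\{1,pn^{1-2m}\}$. For the last assertion, take $\rho=1/(np)$. ∎

**Proof of Proposition 1.** Absorb the scales so that the noise has unit variances. Here $C$ denotes constants depending on $m$ and $\kappa$. By polarization, it suffices to control the empirical second moments of at most $2p^2$ forms $Y=w^\top N$ with $\|w\|=1$. Each has $\mathbb EY^4\le3+\kappa$.

Put $T=(3\kappa np/\delta)^{1/(4m)}$. By Markov's inequality, all $np$ noise values lie in $[-T,T]$ with probability at least $1-\delta/3$. Each truncated variable $N_i\mathbf 1[|N_i|\le T]$ has mean at most $\kappa T^{1-4m}\le T/p$ in absolute value. Apply Hoeffding's inequality to the truncated forms. With total failure probability at most $2\delta/3$, we get $Y^2\le CT^2\ell$ for every form and sample.

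Let $L=\max\{CT^2\ell,\sqrt{n/\ell}\}$. On this event we may replace $Y^2$ by $\min(Y^2,L)$. Doing so changes the expectation by at most $\mathbb EY^4/L\le C\sqrt{\ell/n}$. By Bernstein's inequality, with probability at least $1-\delta/3$, all the clipped averages are within $C(\sqrt{\ell/n}+L\ell/n)$ of their means. Substituting $L$ and $T$ gives the claim. ∎

**Proof of Proposition 2.** Give the parent noise $\mathcal N(0,25/16)$. Give the child standard Gaussian noise plus an independent spike, of random sign and size $3/(4\sqrt\rho)$, occurring with probability $\rho=1/(100n)$. Both variances are $25/16$. With probability at least $0.99$ no spike occurs, and the samples are then i.i.d. $\mathcal N(0,\Sigma_0)$. By (1), the same holds when the two vertices exchange roles. ∎

**Proof of Lemma 1.** Given $V$, the $\mathbf u_l$ are independent unit vectors, each invariant under signed permutations. Hence $\mathbb E\mathbf u_l=0$ and $\mathbb E\mathbf u_l\mathbf u_l^\top=I/g$. Part 1 follows by taking a trace. The inner products $\langle\mathbf u_l,\mathbf u_s\rangle$ for $l<s$ are centered and uncorrelated, with second moment $1/g$. This gives part 3. The expectation in part 2 equals $4\sum_{l<s}w_l^2w_s^2/g\le2/g$. ∎

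**Proof of Lemma 2.** For part 1, let $\Pi$ project onto the span of $(\mathbf x_r)_{r\in P}$. It does not depend on $\boldsymbol\xi_i$. Since $P$ contains the parents, $R_i(P)=\sigma_i^2V_i(1-\|\Pi\mathbf u_i\|^2)$. Apply Lemma 1.

For part 2, write $H=H_{j,J}$ and set
$$\mathbf z=H\sum_{l\in J\cup\{j\}}\frac{c_{lj}}{V_l}\boldsymbol\xi_l.$$
Substitute $\boldsymbol\xi_l=\sum_sc_{ls}\mathbf x_s$. The coefficient of $\mathbf x_j$ is one, and every other variable that appears lies in $M_{j,J}$. Hence
$$R_j(P)\le\|\mathbf z\|^2=H\Big\|\sum_lw_l\mathbf u_l\Big\|^2,\qquad w_l=c_{lj}\sqrt{H/V_l}.$$
Here $\sum_lw_l^2=1$. Take $\zeta'_{j,J}=\big|\|\sum_lw_l\mathbf u_l\|^2-1\big|$ and apply Lemma 1. ∎

**Proof of Lemma 3.** The first argument of $h$ equals $\sum_l(v_l/v)(uW_1+vW_l)$. By concavity, it suffices to treat $uW_1+vW_2$. By monotonicity, we may decrease $u$ and $v$ until $u+v=1+\gamma$, keeping both at least $\gamma$. Then $uv\ge\gamma$.

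Put $\alpha=u/(1+\gamma)$ and $M=\alpha W_1+(1-\alpha)W_2$, so that $\alpha(1-\alpha)\ge\gamma/4$. Direct calculation gives
$$D_1:=h((1+\gamma)M,W_0)-h(M,W_0)=\frac{2\gamma MW_0}{((1+\gamma)M+W_0)(M+W_0)}\ge\frac{\gamma MW_0}{(M+W_0)^2},$$
$$D_2:=h(M,W_0)-\alpha h(W_1,W_0)-(1-\alpha)h(W_2,W_0)=\frac{2\alpha(1-\alpha)W_0(W_1-W_2)^2}{(W_1+W_0)(W_2+W_0)(M+W_0)}.$$
Both are nonnegative. By antisymmetry, $\mathbb Eh(W_1,W_0)=\mathbb Eh(W_2,W_0)=0$. The expectation to be bounded is therefore $\mathbb E(D_1+D_2)$.

Let $w_-\le w_+$ be $W_1,W_2$ in increasing order. With probability at least $1/3$, we have $w_-\le W_0\le w_+$. On this event there are two cases.

- If $w_+\le10w_-$, then $M/W_0\in[1/10,10]$, so $D_1\ge10\gamma/121\ge\gamma/20$.
- If $w_+>10w_-$, then $(W_1-W_2)^2\ge0.81w_+^2$ and the denominator of $D_2$ is at most $8W_0w_+^2$. So $D_2\ge0.81\gamma/16\ge\gamma/20$.

Thus $\mathbb E(D_1+D_2)\ge\gamma/60$. ∎

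**Proof of Theorem 2.** The sets visited by the algorithm depend on the data. We therefore control a fixed family of comparisons that serves every ancestral set.

Call $(i,j,J)$ *strong* if $j$ has a child $l$ such that $i$ is terminal in the smallest ancestral set $S_0\supseteq\{i,l\}$, and $J=\phi(j)\cap S_0$. Call it *weak* if $J=\varnothing$ and $\sigma_i\ge\sigma_j$. There are at most $2p^3$ such triples.

Let $\mathrm{ND}(i)$ be the set of non-descendants of $i$, excluding $i$. Let $D$ range over its subsets of size $\min(k,|\mathrm{ND}(i)|)$. There are at most $\binom{p-1}{k}$ of these. For each triple and each $D$, consider
$$Y=h\big(R_i(D\cup\pi(i)),\ (1+\zeta'_{j,J})H_{j,J}\big),$$
where the two arguments come from independent batches.

For $x,y>0$ and $0\le s\le1$, we have $h(sx,y)\ge h(x,y)-2(1-s)$. Apply this with $s=(1-\zeta)/(1+\zeta')\ge1-\zeta-\zeta'$. Since $|D\cup\pi(i)|\le k+d\le2k$, Lemma 2 gives
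$$\mathbb EY\ge\mathbb Eh(\sigma_i^2V_i,H_{j,J})-\frac{4k}g-2\sqrt{\frac2g}\ge\mathbb Eh(\sigma_i^2V_i,H_{j,J})-\frac{\gamma}{300}.$$
Marking the second batch by a prime,
$$h(\sigma_i^2V_i,H_{j,J})=h\Big(\sum_{l\in J\cup\{j\}}\frac{\sigma_i^2c_{lj}^2}{V'_l},\ \frac1{V_i}\Big).$$
For a strong triple, this has mean at least $\gamma/60$, by Assumption 1 on $S_0$ and Lemma 3. For a weak triple, it has nonnegative mean, by monotonicity and antisymmetry.

Average each $Y$ over the $K$ batch pairs, once for each assignment of the two batches to the two arguments. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, every strong average is at least $3\gamma/300$ and every weak average is at least $-2\gamma/300$. Assume this event.

Let $S$ be ancestral, and let $i$ have the largest scale among its terminal vertices. For each other $j\in S$ we obtain a triple $(i,j,J)$. If $j$ is terminal, take the weak triple. Otherwise choose a child $l\in S$ of $j$. Then $S_0\subseteq S$, and we get a strong triple.

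In both cases $M_{j,J}\subseteq S\setminus\{j\}$, so some $P_j\in\mathcal P_j$ contains $M_{j,J}$. Also, every $P\in\mathcal P_i$ lies in one of the sets $D$. In every batch,
$$R_i(P)\ge R_i(D\cup\pi(i)),\qquad R_j(P_j)\le(1+\zeta'_{j,J})H_{j,J}.$$
Monotonicity of $h$ gives $\mathrm{score}(i)\ge-2\gamma/300$. For non-terminal $j$, choose $P_j$ and $i$ in the two minima. Antisymmetry then gives $\mathrm{score}(j)\le-3\gamma/300$.

The algorithm therefore removes a terminal vertex, and the remaining set is ancestral. Induction completes the proof. ∎

**Proof of Theorem 3.** Fix $i$, a set $P\supseteq\pi(i)$ of its predecessors, and $r\in P$. For the sparse rule, assume $|P|\le2d$. In one batch, let $\mathbf z$ be the component of $\mathbf x_r$ orthogonal to $(\mathbf x_s)_{s\in P\setminus\{r\}}$. The coefficient of $\mathbf x_r$ is unique exactly when $\mathbf z\ne0$. Its error is then
$$e=\sigma_i\langle\mathbf z,\boldsymbol\xi_i\rangle/\|\mathbf z\|^2.$$
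Since $\mathbf z$ is independent of $\boldsymbol\xi_i$, the error is symmetric given $\mathbf z$. We claim that
$$\Pr[\mathbf z\ne0,\ |e|\le\varepsilon]\ge\frac1{4(d+2)}.\tag{4}$$

Let $J$ consist of $r$ and its children that precede $i$. Write $\mathbf z=\sum_{s\in P}\alpha_s\mathbf x_s$ with $\alpha_r=1$, and put $w=A^\top\alpha$. Then $\mathbf z=\sum_lw_l\boldsymbol\xi_l$, and $w$ is supported on predecessors of $i$. Consequently,
$$\sum_{l\in J}w_lc_{lr}=\alpha_r=1.$$

Let $\Pi$ project onto the span of the vectors $\sum_{l\notin J}A_{sl}\boldsymbol\xi_l$ for $s\in P$. Define
$$Z=\|U_J^\top U_J-I\|_F+\sum_{l\in J}\|\Pi\mathbf u_l\|^2.$$
Then $U_J^\top(I-\Pi)U_J\succeq(1-Z)I$. By Lemma 1 and the choice of $g$,
$$\mathbb E[Z\mid V]\le\frac{d+1}{\sqrt g}+\frac{(d+1)|P|}g\le\frac14.$$
Thus $Z\le1/2$ with conditional probability at least $1/2$. Also, $V_i\le\min_{l\in J}V_l$ with probability at least $1/(d+2)$. When both events hold, Cauchy–Schwarz gives
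$$\|\mathbf z\|^2\ge\|(I-\Pi)\mathbf z\|^2\ge\frac12\sum_{l\in J}w_l^2V_l\ge\frac12\Big(\sum_{l\in J}\frac{c_{lr}^2}{V_l}\Big)^{-1}\ge\frac{V_i}{2\Omega_{rr}}.$$
Neither event involves $\mathbf u_i$. Conditionally on $V$ and the other columns, the second moment of $e$ is then
$$\frac{\sigma_i^2V_i}{g\|\mathbf z\|^2}\le\frac{2\tau}g\le\frac{\varepsilon^2}2.$$
Markov's inequality proves (4).

Give a batch the vote $+1$ if $e\le\varepsilon$, the vote $-1$ if $e>\varepsilon$, and the vote $0$ if $\mathbf z=0$. By symmetry, the mean vote is the probability in (4). A positive total forces the median error to be at most $\varepsilon$. Hoeffding's inequality, applied to both tails, gives
$$\Pr\big[|\widehat\beta_{ir}(P)-B_{ir}|>\varepsilon\big]\le2\exp\Big(-\frac K{32(d+2)^2}\Big).$$

For the full rule, take a union bound over at most $p^2$ choices. For the sparse rule there are $p^{O(d)}$ choices. On the resulting event, $\pi(i)$ passes the sparse test. A set that omits a parent $r$ fails it with $P'=\pi(i)$, since the estimate has magnitude at least $b-\varepsilon>\varepsilon$. The selected set thus contains $\pi(i)$, and the error bound applies. Since $2\varepsilon<b$, thresholding recovers the edges. ∎

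**Proof of Theorem 4.** Let $v_-$, $\bar v$ and $v_+$ be the quantiles of $V_1$ at levels $1/(40p)$, $1/2$ and $1-1/(40p)$. Call $\mu$ *concentrated* if $v_+\le e^{\varepsilon_0}v_-$.

For each batch put $\Gamma_\circ=A\,\mathrm{Diag}(V)A^\top$. Call the batch *good* if $\Delta(\Gamma,\Gamma_\circ)\le\eta:=q_0/4$. Note that $\eta\le\varepsilon_0$. With $U=U_{[p]}$, congruence invariance gives $\Delta(\Gamma,\Gamma_\circ)=\Delta(U^\top U,I)$. A batch is therefore good whenever $\|U^\top U-I\|_F\le\eta/2$. By Lemma 1,
$$\Pr[\text{not good}\mid V]\le\frac{4p^2}{g\eta^2}\le\frac1{20}.\tag{5}$$

By Hoeffding's inequality, the first $K$ batches have the following properties with probability at least $1-\delta/2$.

- At least $0.9K$ are good.
- At least $0.9K$ have all their $V_l$ in $[v_-,v_+]$.
- For each $l$, at least $0.4K$ have $V_l\ge\bar v$, and at least $0.4K$ have $V_l\le\bar v$.

*Any returned matrix is correct.* Suppose step 1 returns $\Gamma^t$. Let $\mathcal I$ be the set of good batches within $4\varepsilon_0$ of it, so $|\mathcal I|\ge0.65K$. For $s,s'\in\mathcal I$,
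$$\max_l|\log(V_l^s/V_l^{s'})|=\Delta(\Gamma_\circ^s,\Gamma_\circ^{s'})\le10\varepsilon_0.$$
For every $l$, the set $\mathcal I$ contains a batch with $V_l\ge\bar v$ and a batch with $V_l\le\bar v$. Hence $\Delta(\Gamma_\circ^s,\bar v\Sigma)\le10\varepsilon_0$ for all $s\in\mathcal I$. It follows that $\Delta(\Gamma^t,\bar v\Sigma)\le15\varepsilon_0=\varepsilon$.

*If $\mu$ is concentrated, a matrix is returned.* In this case at least $0.8K$ batches lie within $2\varepsilon_0$ of $\bar v\Sigma$. Any one of them passes the test in step 1.

It remains to show that, if $\mu$ is not concentrated, step 2 would succeed with probability at least $1-\delta/2$. We analyze it without conditioning on step 1. Fix an ancestral $S$, a vertex $j\in S$ and a pair of batches, the second marked by primes. Write $Q=Q_{j,S}$.

*Terminal vertices have $\mathbb EQ\le\lambda$.* Using the true coefficients shows that $r_{j,S}(\Gamma+\Gamma')\le\sigma_j^2(V_j+V_j')$. By Lemma 2, the separate residuals are $(1-\zeta_1)\sigma_j^2V_j$ and $(1-\zeta_2)\sigma_j^2V_j'$. Thus $Q\le\zeta_1+\zeta_2$, and $\mathbb EQ\le2p/g\le\lambda$.

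*Non-terminal vertices have $\mathbb EQ\ge4\lambda$.* Put
$$J=\phi(j)\cap S,\qquad C_J=\sum_{l\in J}c_{lj}^2,\qquad \alpha=\frac{c_{jj}^2}{c_{jj}^2+C_J}.$$
Both $\alpha$ and $1-\alpha$ are at least $b^2/\tau\ge\theta$, so $\alpha(1-\alpha)\ge\theta/2$. Define
$$x=V_j/c_{jj}^2,\qquad y=\Big(\sum_{l\in J}c_{lj}^2/V_l\Big)^{-1},$$
and define $x',y'$ from the second batch.

Because $S$ is ancestral, $(\Gamma_\circ)_{S,S}=A_{S,S}\mathrm{Diag}(V_S)A_{S,S}^\top$. Inverting gives $r_{j,S}(\Gamma_\circ)=H_{j,J}=xy/(x+y)$. Moreover, $y$ is the minimum of $\sum_{l\in J}w_l^2V_l$ subject to $\sum_{l\in J}w_lc_{lj}=1$, so it is superadditive in $V$. Hence
$$r_{j,S}(\Gamma_\circ+\Gamma_\circ')\ge\frac{(x+x')(y+y')}{x+x'+y+y'}.$$
Let $Q_\circ$ be the statistic computed from $\Gamma_\circ$ and $\Gamma'_\circ$. Substituting and simplifying gives
$$Q_\circ\ge\frac{(xy'-x'y)^2}{(x+y)(x'+y')(x+x')(y+y')}.$$
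If $x\ge x'$ and $y\le y'$, this implies
$$Q_\circ\ge\frac14\Big(1-\frac{x'}x\Big)^2\frac{x}{x+y}\cdot\frac{y'}{x'+y'}.\tag{6}$$

Choose $(s_-,s_+)=(v_-,\bar v)$ if $\bar v\ge e^{\varepsilon_0/2}v_-$, and $(s_-,s_+)=(\bar v,v_+)$ otherwise. Since $\mu$ is not concentrated, both cases give
$$s_+\ge e^{\varepsilon_0/2}s_-,\qquad s_-\le2v_-,\qquad s_+\ge\bar v,\qquad \Pr[V_j\ge s_+,\ V_j'\le s_-]\ge\frac1{80p}.$$

The variable $Y=C_Jy$ is a weighted harmonic mean of $(V_l)_{l\in J}$. A union bound gives $\Pr[Y<v_-]\le1/40$. To bound $Y$ from above, generate each $V_l$ as the quantile at an independent uniform level. By symmetry, the indices with level at most $1/2$ carry at least half the weight with probability at least $1/2$. When they do, $Y\le2\bar v$.

It follows that $\Pr[s_-/2\le Y\le2s_+]\ge0.475$. With $Y'=C_Jy'$, we get
$$\Pr[s_-/2\le Y\le Y'\le2s_+]\ge\frac{0.475^2}{2}\ge\frac1{10}.$$
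This event is independent of $(V_j,V_j')$. With probability at least $1/(800p)$, it occurs together with $V_j\ge s_+$ and $V_j'\le s_-$. In that case,
$$1-\frac{x'}x\ge\frac{\varepsilon_0}4,\qquad \frac x{x+y}\ge\frac{1-\alpha}2,\qquad \frac{y'}{x'+y'}\ge\frac\alpha2.$$
So (6) gives $Q_\circ\ge\theta\varepsilon_0^2/512=q_0$.

These events depend only on $V$ and $V'$. By (5), both batches are good with conditional probability at least $0.9$. Since $r_{j,S}$ is monotone and homogeneous in its matrix argument, we then have
$$Q\ge1-e^{2\eta}(1-q_0)\ge1-e^{-q_0/2}\ge q_0/4.$$
As $Q$ is always nonnegative, $\mathbb EQ\ge0.9\,q_0/(3200p)\ge4\lambda$.

*Step 2 succeeds.* By the multiplicative Chernoff bound for variables in $[0,1]$, the threshold $2\lambda$ misclassifies a fixed pair $(j,S)$ with probability at most $e^{-K\lambda/3}$. Consider the deterministic sequence of sets obtained by always removing the smallest terminal vertex. It involves at most $p^2$ pairs. With probability at least $1-\delta/2$, all are classified correctly. Step 2 then follows this sequence and returns a causal order. ∎

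**Proof of Corollary 1.** Run Algorithm 2 with $\theta=b_0^2/\tau_0$, $\varepsilon=0.1/\sqrt{n_0p}$ and $\delta=0.01$. Choose batch sizes that also satisfy the convention on atoms.

If an order is returned, apply the full rule to fresh data, with $d=p-1$, accuracy $b_0/3$ and $\delta=0.01$. This recovers $\mathsf G$, and we evaluate $f$.

If a matrix is returned, draw $n_0$ samples from $\mathcal N(0,\widehat\Sigma)$ and give them to $\mathcal A$. The eigenvalues of $(\bar v\Sigma)^{-1}\widehat\Sigma$ are $e^{s_i}$ with $|s_i|\le\varepsilon$. The Kullback–Leibler divergence per sample from $\mathcal N(0,\bar v\Sigma)$ is therefore
$$\frac12\sum_i(e^{s_i}-1-s_i)\le\frac{p\varepsilon^2}2.$$
By Pinsker's inequality, the simulated data are within total variation distance $0.05$ of Gaussian data from $(B,\sqrt{\bar v}\,\sigma)\in\mathcal M$.

The two theorems and their atom events contribute at most $0.04$ to the failure probability. The total is at most $0.04+0.05+0.1<0.2$. ∎

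**Proof of Proposition 3.** For part 1, take the Gaussian SEM in (1) and its coordinate swap. They have the same distribution and opposite edges.

For part 2, take $B=0$ and compare $\sigma=(1,1)$ with $\sigma=(1,e^{3\varepsilon})$. Any positive multiples of the two matrices $\Sigma$ are at distance at least $3\varepsilon$, so no output is correct for both. Let $\xi$ have a uniform random sign, with $\log|\xi|$ independent and uniform on $[0,L]$. The two $n$-sample distributions are within total variation distance $3n\varepsilon/L$. This is less than $1/3$ for large $L$. ∎
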